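# Discovering the structure of partially linear models without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**
Structure selection for a partially linear model means deciding from the data which variables act linearly. He and Wang (2020) established consistent selection without additivity when the regression function and the design density are smooth. We prove that no smoothness is needed. Suppose that the errors are independent of the covariates and that the design density is bounded above and below. Then one explicit selector recovers the exact structure, almost surely for all large $n$, for every measurable regression function $f^*$ with $E\exp(|f^*|^\theta)<\infty$ for some $\theta>1$. The selector uses no knowledge of the design, the error distribution or $\theta$. For bounded regression functions, a finite-sample version allows nearly exponentially many variables and detects nonlinear effects of order $\log\log n/\log n$. This order is minimax optimal. Consistent selection becomes impossible if independence is weakened to homoscedasticity, if the lower bound on the density is dropped, or if $\theta=1$.

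**Keywords** Deconvolution · Minimax lower bound · Overlap · Partially linear models · Selection consistency

## 1 Introduction

A partially linear model (PLM; Engle et al. 1986) summarizes some variables by one coefficient each and leaves the joint effect of the others unrestricted. It takes the form

$$y=\mathbf x_{\mathcal L}^{\mathrm T}\boldsymbol\beta+h(\mathbf x_{\mathcal N})+\epsilon ,$$

where $\mathcal L$ and $\mathcal N$ partition the $p$ variables. The partition is seldom known, and one would like to recover it while assuming as little as possible about $h$.

Zhang et al. (2011), Huang et al. (2012) and Lian et al. (2015) treated this problem for additive $h$. He and Wang (2020) removed additivity by estimating the Hessian of the regression function in a reproducing kernel Hilbert space (RKHS). Their main theorem gives selection consistency for fixed $p$, assuming a third-order Taylor bound on the regression function and a Hölder continuous design density. He et al. (2023) thresholded the second derivatives of a kernel M-estimator. They allowed general losses and growing $p$, and required the regression function to lie in the RKHS of a four times differentiable kernel.

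Work on conditional independence suggests that some smoothness might be unavoidable. Shah and Peters (2020) showed that a uniformly valid test has only trivial power. Boeken et al. (2026) ruled out consistent finite-precision tests and restored consistency under an equicontinuity condition. Sutherland (2026) gave further negative results for pointwise testing. The same obstacle arises in PLMs: if $h$ and the design oscillate together on a scale too fine for the sample, a linear variable appears to have a nonlinear effect.

This paper overcomes that obstacle in the classical setting of independent errors. There are three contributions.

1. We prove almost sure exact recovery with no smoothness, or even continuity, of the regression function or the design (Theorem 2). To our knowledge this is the first such result. The theorem also covers the setting of He and Wang (2020).
2. We give a uniform finite-sample guarantee that allows $\log p$ to grow like any power of $n$ below one (Theorem 3). Its detection boundary, $\log\log n/\log n$, has the optimal order (Theorem 4).
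3. We show that none of the three conditions that replace smoothness can be dropped (Theorem 5).

The method compares exponential moments of the regression function across cells of the covariate space. Hidden oscillations change $E(e^{\lambda f^*}\mid\text{cell})$ by a factor that stays bounded as $\lambda$ grows. A nonlinear effect of size $\gamma$ changes it by about $e^{\lambda\gamma}$. Ratios of these moments can be estimated even though the error distribution is unknown and may have no exponential moments.

Several ingredients have precedents. The use of extremes and bounded likelihood ratios for identification appears in sample selection and causal inference (D'Haultfœuille and Maurel 2013; Cai et al. 2025). We cancel the error distribution with the cross-relation device of Xu et al. (1995). Gassiat et al. (2022) used analytic continuation of characteristic functions for deconvolution with unknown noise. Our random threshold and our category argument follow the topological approach of Dembo and Peres (1994). The lower bounds hide a variable in the fine digits of a covariate, as in Shah and Peters (2020), and use moment matching (Lepski et al. 1999; Wu and Yang 2020).

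Section 2 constructs the selector and Section 3 states its guarantees. Section 4 contains examples and lower bounds, and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Preambles

Let $(\mathbf x_i,y_i)$, $i\ge1$, be independent copies of $(\mathbf x,y)$, where $\mathbf x=(x^1,\dots,x^p)$ has an unknown law $\rho$ on $[0,1]^p$ and $p\ge2$. Any compact support can be rescaled into this cube. Throughout,

$$y=f^*(\mathbf x)+\epsilon,\qquad E(\epsilon\mid\mathbf x)=0,\qquad Ey^2<\infty,\qquad \sigma^2=\operatorname{Var}(\epsilon).$$

When a variable $l$ is under study, we write $u=x^l$ and let $\mathbf z$ collect the other coordinates. Define

$$\mathcal V_l=\{\beta u+h(\mathbf z):\beta\in\mathbb R,\ h(\mathbf z)\in L^1(\rho)\},\qquad \Delta_l^*=\inf_{g\in\mathcal V_l}E|f^*-g| .$$

The space $\mathcal V_l$ is closed in $L^1(\rho)$, because it is the sum of a closed subspace and a line. The true structure is

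$$\mathcal L^*=\{l:f^*\in\mathcal V_l\}=\{l:\Delta^*_l=0\},\qquad \mathcal N^*=\{1,\dots,p\}\setminus\mathcal L^* .$$

For $l\in\mathcal L^*$ we fix a representation $f^*=\beta_lu+h_l(\mathbf z)$. If $\mathbf x$ has a positive density, Fubini's theorem shows that $\mathcal L^*$ is the largest set of linear variables for which the PLM holds.

Let $\mathcal A_r$ be the partition of $[0,1]$ into $2^r$ dyadic intervals, and let $u_A$ be the left endpoint of $A\in\mathcal A_r$. Let $\mathcal B_r$ be the corresponding partition of $[0,1]^{p-1}$ into cubes. A *cell* is a set $A\times B=\{u\in A,\ \mathbf z\in B\}$. For $\lambda>0$ and sets $C,C'$ of positive probability, put

$$S_\lambda(C)=\log E\big(e^{\lambda f^*(\mathbf x)}\mid\mathbf x\in C\big),\qquad D_\lambda(C,C')=S_\lambda(C)-S_\lambda(C').$$

To estimate the contrast $D_\lambda$, write $\mathcal F\nu(t)=\int e^{\mathrm its}d\nu(s)$. Let $\nu_C$ be the law of $f^*(\mathbf x)$ given $\mathbf x\in C$, and let $\varphi_C$ be the characteristic function of $y$ given $\mathbf x\in C$. If $\epsilon$ is independent of $\mathbf x$, with characteristic function $\varphi_\epsilon$, then $\varphi_C=\varphi_\epsilon\,\mathcal F\nu_C$. Hence

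$$\varphi_C\,\mathcal F\nu_{C'}=\varphi_{C'}\,\mathcal F\nu_C. \tag{1}$$

This equation does not determine $\nu_C$ and $\nu_{C'}$ separately. For compactly supported laws it does determine the ratio of their Laplace transforms, which is all that $D_\lambda$ requires.

### 2.2 Proposed formulation

Fix $\alpha\in(0,1/3)$, and let $k=k_n$ be the largest integer with $k^k\le n^\alpha$. Then

$$k\sim\alpha\log n/\log\log n .$$

We take $n$ large enough that $k\ge30$. A set is *heavy* if it contains at least $n^{1-\alpha}$ of the points $\mathbf x_1,\dots,\mathbf x_n$. For a heavy set $C$, let $\widehat\varphi_C(t)$ be the average of $e^{\mathrm ity_i}$ over the observations in $C$.

Given a scale $M>0$, put $t_j=j/(kM)$. For heavy sets $C,C'$, let $(\widehat\nu,\widehat\nu')$ minimize

$$\max_{1\le j\le k}\big|\widehat\varphi_C(t_j)\,\mathcal F\nu'(t_j)-\widehat\varphi_{C'}(t_j)\,\mathcal F\nu(t_j)\big| \tag{2}$$

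to within $n^{-\alpha}$, over pairs $(\nu,\nu')$ of probability measures on the grid $\{mM/n:m=-n,\dots,n\}$. Any measurable choice is allowed. The estimated contrast is

$$\widehat D_\lambda(C,C')=\log\int e^{\lambda s}d\widehat\nu(s)-\log\int e^{\lambda s}d\widehat\nu'(s).$$

We attach two measures of lack of fit to variable $l$. The first uses cell means:

$$\widehat\Delta_l=\min_{|\beta|\le M,\ |c_B|\le2M}\ \sum_{A\in\mathcal A_r,\,B\in\mathcal B_r}\Big|\frac1n\sum_{i:\,\mathbf x_i\in A\times B}(y_i-\beta u_A-c_B)\Big|. \tag{3}$$

The second uses the contrasts:

$$\widehat R_l(\lambda)=\min_{|\beta|\le M}\ \max_{A,A',B}\big|\widehat D_\lambda(A\times B,A'\times B)-\lambda\beta(u_A-u_{A'})\big|. \tag{4}$$

The maximum runs over triples for which both cells are heavy. An empty maximum is zero.

For fixed $p$ we use

$$M=\frac{k}{\log k},\qquad r=\Big\lfloor\frac{\alpha}{2p}\log_2n\Big\rfloor,\qquad \Lambda=\{2^m:m\in\mathbb Z\}\cap\Big[\frac1M,\frac{k}{30M}\Big], \tag{5}$$

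and set $\widehat R_l=\max_{\lambda\in\Lambda}\widehat R_l(\lambda)$. Let $\omega_n\to0$ be any sequence with $\omega_n\ge1/\log n$. With the convention $1/0=\infty$, the selected structure is

$$\widehat{\mathcal N}=\big\{l:\widehat\Delta_l>\max(\omega_n,\,1/\widehat R_l)\big\},\qquad\widehat{\mathcal L}=\{1,\dots,p\}\setminus\widehat{\mathcal N}. \tag{6}$$

For a linear variable, $\widehat\Delta_l$ tends to zero, but without smoothness it may do so more slowly than any prescribed threshold. The random threshold $1/\widehat R_l$ resolves this. Under the overlap condition of Section 3, it stays away from zero for linear variables and tends to zero for nonlinear ones.

### 2.3 Computing algorithm

Every step is convex. The expression inside the modulus in (2) is linear in the $4n+2$ weights of $(\nu,\nu')$, so (2) is a second-order cone program. One solution serves all values of $\lambda$. Problems (3) and (4) are linear programs. There are at most $n^{\alpha/2}$ cells, so the selector requires polynomially many convex programs, each of polynomial size.

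## 3 Asymptotic theory

We first bound the estimation error of the contrasts and then derive the selection results.

**Assumption 1** The error $\epsilon$ is independent of $\mathbf x$.

The error law is otherwise arbitrary, subject to mean zero and finite variance. It may be discrete, skewed or heavy-tailed.

**Theorem 1** *Let Assumption 1 hold, and let $M$ satisfy $|f^*|\le M$ and $\sigma\le M$. Let $\mathcal C$ be a finite nonrandom family of Borel sets. With probability at least $1-4k|\mathcal C|\exp(-n^{1-3\alpha}/4)$,*

$$|\widehat D_\lambda(C,C')-D_\lambda(C,C')|\le e^{-k/2}$$

*for all heavy $C,C'\in\mathcal C$ and all $\lambda\in[1/M,\,k/(30M)]$.*

The bound involves neither the dimension nor the design, and the range of $\lambda$ grows with $n$. Selection requires two more assumptions.

**Assumption 2** $E\exp(|f^*(\mathbf x)|^\theta)<\infty$ for some $\theta>1$.

**Assumption 3** Each $l\in\mathcal L^*$ satisfies at least one of the following conditions.

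(a) *Overlap.* For some $\kappa\in[1,\infty)$, the marginal laws $\rho_u$ and $\rho_{\mathbf z}$ satisfy

$$\kappa^{-1}\,\rho_u\otimes\rho_{\mathbf z}\le\rho\le\kappa\,\rho_u\otimes\rho_{\mathbf z}. \tag{7}$$

(b) *Approximation.* With $r$ as in (5), $E|h_l-E(h_l\mid\mathcal B_r)|=o(\omega_n)$.

Assumption 2 holds whenever $f^*(\mathbf x)$ is bounded or sub-Gaussian. Condition (a) places no restriction on $h_l$. It holds with $\kappa=c^{-3}$ for any measurable density with values in $[c,1/c]$, and with $\kappa=1$ for independent coordinates with arbitrary laws. Condition (b) places no restriction on the design when $h_l$ is Hölder continuous of some positive order.

**Theorem 2** *Let $p$ be fixed, and use the parameters in (5).*

*(i) Under Assumptions 1–3,*

$$P\big(\widehat{\mathcal L}=\mathcal L^*\text{ and }\widehat{\mathcal N}=\mathcal N^*\text{ for all sufficiently large }n\big)=1 .$$

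*(ii) If Assumption 2 holds and every $l\in\mathcal L^*$ satisfies Assumption 3(b), the same conclusion holds without Assumption 1 for the selector $\{l:\widehat\Delta_l>\omega_n\}$.*

Part (i) under overlap is the main result. One selector, which knows none of $\kappa$, $\theta$, $\rho$ or the error law, is consistent for every measurable $f^*$ satisfying the tail condition. No minimum signal strength is assumed. Part (ii) is a standard thresholding argument, included to cover errors that depend on $\mathbf x$.

The setting of He and Wang (2020) is a special case. There $f^*$ is twice differentiable on $\mathbb R^p$ and the support is compact. So $f^*$ is bounded and each $h_l$ is Lipschitz on the cube, which gives Assumptions 2 and 3(b). Their nonlinear set also agrees with ours. Indeed, for a nonlinear variable $l$, their Assumptions 2 and 4 provide an open box of positive density on which the $l$th row of the Hessian is not identically zero, and this excludes $f^*\in\mathcal V_l$.

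When bounds on the model are known, the contrasts alone give a uniform guarantee in any dimension.

**Assumption 4** There are known constants $M$ and $\kappa$ such that $|f^*|\le M$, $\sigma\le M$, $|\beta_l|\le M$ for $l\in\mathcal L^*$, and (7) holds for every $l$.

Fix an integer $d\ge0$ and take $r=\lceil\log_2k\rceil$. In (4), let $B$ now range over the sets that confine at most $d$ coordinates of $\mathbf z$ to intervals of $\mathcal A_r$, including the whole cube. Using the scale $M$ of Assumption 4, define

$$\widetilde{\mathcal N}=\Big\{l:\widehat R_l\Big(\frac k{30M}\Big)>4\log\kappa+1\Big\}.$$

For any fixed version of $f^*$, the signal of variable $l$ is

$$\gamma_l=\inf_{|\beta|\le M}\ \max_{A,A',B}\ \inf_{u\in A,\,u'\in A',\,\mathbf z\in B}\big\{f^*(u,\mathbf z)-f^*(u',\mathbf z)-\beta(u-u')\big\},$$

where both $A\times B$ and $A'\times B$ must have probability at least $2n^{-\alpha}$. Thus, whichever slope is proposed, the increments of $f^*$ exceed the linear increments by $\gamma_l$ on some pair of cells.

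**Theorem 3** *Under Assumptions 1 and 4, for every $p$, with probability at least $1-5k(2kp)^{d+1}\exp(-n^{1-3\alpha}/4)$,*

$$\Big\{l:\gamma_l\ge\frac{60M(4\log\kappa+1)}{k}\Big\}\subseteq\widetilde{\mathcal N}\subseteq\mathcal N^* .$$

For fixed $M$, $\kappa$ and $d$, the probability tends to one if $\log p=o(n^{1-3\alpha})$. On this event no linear variable is selected, however rough the rest of the model is. Recovery is exact if every nonlinear variable has signal at least a sufficiently large multiple of $\log\log n/\log n$.

## 4 Examples and lower bounds

### 4.1 Analytical examples

**Example 1** Let $f^*(\mathbf x)=x^1+\mathbf 1_G(x^2,x^3)$ for an arbitrary Borel set $G$. Let the design have any measurable density with values in $[1/2,2]$, and let the errors be independent Student $t_3$ variables. Theorem 2(i) applies, although $G$ and the density may oscillate together at every scale and $f^*$ may be nowhere continuous.

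**Example 2** Let the design density be proportional to $\exp\{\sum_{l<l'}\psi_{ll'}(x^l,x^{l'})\}$. Suppose that the potentials are measurable and that, for each variable, the sup norms of the potentials involving it sum to at most $b$. Any two conditional densities of $u$ given $\mathbf z$ then differ by a factor of at most $e^{4b}$. So (7) holds with $\kappa=e^{4b}$ for every $p$.

Suppose also that $f^*=g(u,\mathbf z_J)+h(\mathbf z)$, where $|J|\le d$, $g$ is $L$-Lipschitz in the maximum norm, and $h$ is any bounded measurable function. For large $n$, all cells in the definition of $\gamma_l$ have the required probability, and

$$\gamma_l\ge\inf_\beta\sup_{u,u',\mathbf w}\{g(u,\mathbf w)-g(u',\mathbf w)-\beta(u-u')\}-2(L+M)/k .$$

The first term is twice the uniform distance from $g$ to the functions $\beta u+c(\mathbf w)$. Theorem 3 therefore detects variable $l$ when this distance exceeds a multiple of $\log\log n/\log n$.

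### 4.2 Lower bounds

In this subsection $p=2$ and $\mathbf x=(u,z)$, with $u$ the first variable. A selector is any measurable function $\check{\mathcal N}$ of the sample with values among the subsets of $\{1,2\}$.

**Theorem 4** *Fix $\kappa>1$, and put*

$$s_n=\frac{\kappa-1}{100(\kappa+1)}\cdot\frac{\log\log n}{\log n}.$$

*Consider the laws with $N(0,1)$ errors that satisfy Assumptions 1 and 4 with $M=2$ and this $\kappa$. Let $\mathcal P_0$ consist of those with $f^*=h(z)$, and let $\mathcal P_1$ consist of those with uniform design and $f^*=4s_nu(1-u)+h(z)$. Then $\gamma_1\ge s_n/2$ on $\mathcal P_1$, and*

$$\liminf_{n\to\infty}\ \inf_{\check{\mathcal N}}\Big\{\sup_{P\in\mathcal P_0}P^n(1\in\check{\mathcal N})+\sup_{P\in\mathcal P_1}P^n(1\notin\check{\mathcal N})\Big\}\ge1 .$$

The detection boundary in Theorem 3 therefore has the optimal order, even for a quadratic effect and known Gaussian errors. The next theorem concerns pointwise consistency.

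**Theorem 5** *For each of the following classes, no sequence of selectors satisfies $P^n(\check{\mathcal N}=\mathcal N^*)\to1$ for every law $P$ in the class.*

*(a) $f^*$ is bounded, the design density lies in $[1/2,2]$, and $\operatorname{Var}(\epsilon\mid\mathbf x)$ is constant.*

*(b) $f^*$ is bounded, the design density is at most $2$, and $\epsilon$ is independent of $\mathbf x$.*

*(c) $E\exp|f^*|<\infty$, the design density lies in $[1/2,2]$, and $\epsilon$ is independent of $\mathbf x$.*

The three classes relax independence, overlap and the tail condition, one at a time. In particular, the requirement $\theta>1$ in Assumption 2 is sharp.

## 5 Summary

With independent errors and an overlapping design, the structure of a PLM can be recovered with no smoothness of the regression function or the design. The admissible tail exponents are exactly $\theta>1$. For bounded regression functions, the uniform detection boundary has order $\log\log n/\log n$, even with nearly exponentially many variables.

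These results describe what is statistically possible. The constants are very conservative, and we make no claim about performance at moderate sample sizes. When $f^*$ is known to be smooth, kernel methods such as that of He et al. (2023) detect polynomially small signals. Theorem 4 shows that no method can do so over the classes studied here.

## Appendix: technical proofs

**Lemma 1** *Let $\mu$ be a signed measure on $[-2M,2M]$ with total variation at most $2$ and $|\mathcal F\mu(t_j)|\le\eta$ for $j=0,\dots,k$. If $1\le\lambda M\le k/30$, then*

$$\Big|\int e^{\lambda s}d\mu(s)\Big|\le e^{-k}(\eta k^k+2).$$

*Proof* Put $a=\lambda M$, $\zeta=-\mathrm iak$ and $w(s)=e^{\mathrm is/(kM)}-1$. For $|s|\le2M$ we have $|w(s)|\le2/k<1$, so the binomial series gives

$$e^{\lambda s}=(1+w(s))^\zeta=\sum_{j\ge0}\binom\zeta jw(s)^j,\qquad\Big|\binom\zeta j\Big|\le\frac{(ak+j)^j}{j!}.$$

Since $a\ge1$ and $4e^2<30$, we have $2e(a+1)\le k/e$.

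For $j>k$, the bound $j!\ge(j/e)^j$ shows that the $j$th term has modulus at most $\{2e(a+1)/k\}^j\le e^{-j}$. These terms contribute at most $2e^{-k}$ to the integral.

For $j\le k$, expanding $w^j$ gives $|\int w^jd\mu|\le2^j\eta$. These terms contribute at most

$$\eta\sum_{j\le k}\frac{\{2(a+1)k\}^j}{j!}\le\eta\{2(a+1)\}^ke^k\le\eta(k/e)^k.\qquad\square$$

**Proof of Theorem 1** Put $\delta=n^{-\alpha}$. Heavy sets in $\mathcal C$ almost surely have positive probability. Given the index set $\{i:\mathbf x_i\in C\}$, the corresponding responses are independent with characteristic function $\varphi_C$. Hoeffding's inequality for the real and imaginary parts gives

$$P\big(C\text{ is heavy and }|\widehat\varphi_C(t_j)-\varphi_C(t_j)|>\delta\big)\le4\exp(-n^{1-\alpha}\delta^2/4).$$

By a union bound, with the stated probability all these deviations are at most $\delta$. We work on this event.

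Rounding $\nu_C$ and $\nu_{C'}$ to the grid changes their transforms at each $t_j$ by at most $1/n\le\delta$. By (1), the minimum of (2) is at most $4\delta$. Its value at $(\widehat\nu,\widehat\nu')$ is therefore at most $5\delta$, and at most $7\delta$ once $\widehat\varphi$ is replaced by $\varphi$. Thus $\mu=\nu_C*\widehat\nu'-\nu_{C'}*\widehat\nu$ satisfies

$$|\varphi_\epsilon(t_j)|\,|\mathcal F\mu(t_j)|\le7\delta,\qquad j=1,\dots,k .$$

Also $\mathcal F\mu(0)=0$ and $|\varphi_\epsilon(t_j)|\ge1-\sigma^2t_j^2/2\ge1/2$. Lemma 1 applies with $\eta=14\delta$. Since $\delta k^k\le1$, it gives $|\int e^{\lambda s}d\mu|\le16e^{-k}$.

Finally,

$$D_\lambda-\widehat D_\lambda=\log\int e^{\lambda s}d(\nu_C*\widehat\nu')-\log\int e^{\lambda s}d(\nu_{C'}*\widehat\nu).$$

Both integrals are at least $e^{-2\lambda M}\ge e^{-k/15}$. Hence $|D_\lambda-\widehat D_\lambda|\le16e^{-14k/15}\le e^{-k/2}$, because $k\ge30$. $\square$

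**Lemma 2** *Let (7) hold, and let $\lambda>0$ satisfy $Ee^{\lambda f^*}<\infty$. Let $A,A'\in\mathcal A_r$, and let $C=A\times B$ and $C'=A'\times B$ have positive probability. If*

$$f^*(u,\mathbf z)-f^*(u',\mathbf z)\ge\beta(u-u')+\gamma\qquad\text{for all }u\in A,\ u'\in A',\ \mathbf z\in B,$$

*then*

$$D_\lambda(C,C')-\lambda\beta(u_A-u_{A'})\ge\lambda\gamma-4\log\kappa-\lambda|\beta|2^{-r}.$$

*In particular, if $l\in\mathcal L^*$, then for all such cells*

$$|D_\lambda(C,C')-\lambda\beta_l(u_A-u_{A'})|\le4\log\kappa+\lambda|\beta_l|2^{-r}. \tag{8}$$

*Proof* Put $\pi=\rho_u\otimes\rho_{\mathbf z}$ and $\psi=\exp\{\lambda(f^*-\beta u)\}$. Under both $\pi(\cdot\mid C)$ and $\pi(\cdot\mid C')$, the vector $\mathbf z$ is independent of $u$ and has law $\rho_{\mathbf z}(\cdot\mid B)$. The hypothesis therefore gives $E_\pi(\psi\mid C)\ge e^{\lambda\gamma}E_\pi(\psi\mid C')$.

By (7), the conditional expectations of $\psi$ on a cell under $\rho$ and under $\pi$ differ by a factor of at most $\kappa^2$. Hence

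$$\log E_\rho(\psi\mid C)-\log E_\rho(\psi\mid C')\ge\lambda\gamma-4\log\kappa .$$

The quantity $S_\lambda(C)-\lambda\beta u_A-\log E_\rho(\psi\mid C)$ lies between $0$ and $\lambda\beta2^{-r}$, and so does its counterpart for $C'$. This proves the first claim. For (8), use the version $f^*=\beta_lu+h_l(\mathbf z)$, take $\gamma=0$, and apply the first claim to both orderings of the cells. $\square$

**Proof of Theorem 2** All limits are almost sure. By (5), $M\to\infty$, $M=O(\log n)$, and $M^c/\log n\to\infty$ for each $c>1$. There are at most $n^{\alpha/2}$ cells, and $2^{-r}\le2n^{-\alpha/(2p)}$.

*Step 1: cell means.* For a fixed level $r$, let

$$T_{n,r}=\sum_C\Big[\sum_{i\le n}\big\{y_i\mathbf 1_C(\mathbf x_i)-E\,y\mathbf 1_C(\mathbf x)\big\}\Big]^2,$$

where $C$ runs over the cells of that level. This is a nonnegative submartingale in $n$ with mean at most $nEy^2$. Doob's inequality gives

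$$P\Big(\max_{r\le j}\ \max_{n\le2^{j+1}}T_{n,r}>2^{3j/2}\Big)\le(j+1)2^{1-j/2}Ey^2 .$$

The right side is summable in $j$. So eventually $T_{n,r}\le n^{3/2}$ at the level $r$ in (5). By the Cauchy–Schwarz inequality, eventually

$$\sum_C\Big|\frac1n\sum_{i\le n}y_i\mathbf 1_C(\mathbf x_i)-E\,y\mathbf 1_C(\mathbf x)\Big|\le n^{(\alpha-1)/4}\le n^{-1/6}. \tag{9}$$

The same holds with $y$ replaced by $1$.

Let $f_r$ be the conditional expectation of $f^*$ given the cell containing $\mathbf x$. Regard $u_A$ and $c_B$ as step functions of $\mathbf x$. By (9), $\widehat\Delta_l$ eventually differs by at most $(1+3M)n^{-1/6}=o(\omega_n)$ from

$$\overline\Delta_l=\min_{|\beta|\le M,\ |c_B|\le2M}E|f_r-\beta u_A-c_B| .$$

We have $\overline\Delta_l\ge\Delta_l^*-E|f^*-f_r|-M2^{-r}$. Martingale convergence then gives

$$\liminf_n\widehat\Delta_l\ge\Delta_l^*>0\qquad\text{for }l\in\mathcal N^*. \tag{10}$$

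For $l\in\mathcal L^*$ and $M\ge|\beta_l|$, choose $\beta=\beta_l$, and let $c_B$ be $E(h_l\mid\mathbf z\in B)$ clipped to $[-2M,2M]$. Since $|h_l|\le|f^*|+M$, Jensen's inequality gives

$$\overline\Delta_l\le|\beta_l|2^{-r}+E|h_l-E(h_l\mid\mathcal B_r)|+E(|f^*|-M)_+ .$$

The last term is at most $E|f^*|^3/M^2=o(\omega_n)$. The middle term tends to zero by martingale convergence. Therefore, for $l\in\mathcal L^*$,

$$\widehat\Delta_l\to0,\qquad\text{and }\widehat\Delta_l=o(\omega_n)\text{ under Assumption 3(b)}. \tag{11}$$

Assumption 1 has not been used, so (10) and (11) prove part (ii).

*Step 2: contrasts.* Put $K=E\exp(|f^*|^\theta)$. Let $\bar f$ be $f^*$ clipped to $[-M,M]$, and let $\bar D_\lambda$ denote its contrasts. The following three events have probabilities summable in $n$.

- Some $i\le n$ has $f^*(\mathbf x_i)\ne\bar f(\mathbf x_i)$. The probability is at most $nKe^{-M^\theta}$.
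- Some $\mathbf x_i$, $i\le n$, lies in a cell of probability below $n^{-3}$. The probability is at most $n^{\alpha/2-2}$.
- The conclusion of Theorem 1 fails for the responses $\bar f(\mathbf x_i)+\epsilon_i$ and the family of all cells. That theorem applies once $M\ge\sigma$.

So eventually every heavy cell has probability at least $n^{-3}$, and $|\widehat D_\lambda-\bar D_\lambda|\le e^{-k/2}$ for all heavy pairs and all $\lambda\in\Lambda$.

For large $n$, every $\lambda\in\Lambda$ satisfies $\lambda\le\log k\le M^{\theta-1}/2$. It follows that

$$|e^{\lambda f^*}-e^{\lambda\bar f}|\le e^{\lambda|f^*|}\mathbf 1\{|f^*|>M\}\le\exp(|f^*|^\theta-M^\theta/2).$$

Since $e^{\lambda\bar f}\ge e^{-k/30}\ge1/n$, every heavy cell satisfies

$$\Big|\frac{E(e^{\lambda f^*}\mid C)}{E(e^{\lambda\bar f}\mid C)}-1\Big|\le Kn^4e^{-M^\theta/2}\to0 .$$

Thus, uniformly over heavy cells and $\lambda\in\Lambda$,

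$$\widehat D_\lambda(C,C')-D_\lambda(C,C')\to0,\qquad|S_\lambda(C)|\le\lambda M+o(1). \tag{12}$$

*Step 3: linear variables.* If $l\in\mathcal L^*$ satisfies Assumption 3(b), then eventually $l\in\widehat{\mathcal L}$ by (11). If it satisfies Assumption 3(a), then (8) and (12) give

$$\widehat R_l\le4\log\kappa+k2^{-r}/30+o(1).$$

So $1/\widehat R_l$ stays away from zero while $\widehat\Delta_l\to0$, and again eventually $l\in\widehat{\mathcal L}$.

*Step 4: nonlinear variables.* Let $l\in\mathcal N^*$. By (10), it suffices to show that $\widehat R_l\to\infty$. Fix a power of two $\lambda\ge1$. It belongs to $\Lambda$ for all large $n$.

Let $f_{\lambda,r}$ equal $S_\lambda(C)/\lambda$ on each cell $C$ of positive probability. Martingale convergence for $e^{\lambda f^*}$ shows that $f_{\lambda,r}\to f^*$ $\rho$-almost everywhere. Moreover,

$$f_r\le f_{\lambda,r}\le E(e^{\lambda f^*}\mid\text{cell})/\lambda .$$

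Both bounding families are uniformly integrable, so the convergence also holds in $L^1(\rho)$.

Let $\beta$ attain the minimum in (4). For each $B$ that has a heavy cell, choose one such cell $A_B\times B$ and put $c_B=S_\lambda(A_B\times B)/\lambda-\beta u_{A_B}$. For the other $B$, put $c_B=0$. By (12), eventually $|c_B|\le2M+1$, and on every heavy cell

$$|f_{\lambda,r}-\beta u_A-c_B|\le\{\widehat R_l(\lambda)+o(1)\}/\lambda .$$

Let $G$ be the union of the cells that are not heavy. Its empirical probability is at most $n^{-\alpha/2}$, so (9) with $y$ replaced by $1$ gives $\rho(G)\le n^{-\alpha/2}+n^{-1/6}$. Since $\beta u+c_B\in\mathcal V_l$,

$$\Delta_l^*\le\|f^*-f_{\lambda,r}\|_{L^1(\rho)}+M2^{-r}+\frac{\widehat R_l(\lambda)+o(1)}\lambda+\int_G(|f^*|+3M+1)\,d\rho .$$

The first, second and fourth terms tend to zero. Hence $\liminf_n\widehat R_l\ge\lambda\Delta_l^*$. As $\lambda$ can be arbitrarily large, $\widehat R_l\to\infty$. Intersecting the resulting events over the $p$ variables proves part (i). $\square$

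**Proof of Theorem 3** Each cell confines between $1$ and $d+1$ coordinates, and $2^r\le2k$. So there are at most $(2kp)^{d+1}$ cells in total. By the Chernoff bound, a cell of probability at least $2n^{-\alpha}$ fails to be heavy with probability at most $\exp(-n^{1-\alpha}/4)$. With the stated probability, all such cells are therefore heavy and the conclusion of Theorem 1 holds.

Put $\lambda=k/(30M)$, so that $\lambda M2^{-r}\le1/30$. For $l\in\mathcal L^*$, inequality (8) gives

$$\widehat R_l(\lambda)\le4\log\kappa+1/30+e^{-15}<4\log\kappa+1 .$$

Now suppose that $\gamma_l$ meets the stated bound, which means $\lambda\gamma_l\ge8\log\kappa+2$. For each $|\beta|\le M$, some pair of heavy cells satisfies the hypothesis of Lemma 2 with $\gamma=\gamma_l$. Hence

$$\widehat R_l(\lambda)\ge\lambda\gamma_l-4\log\kappa-1/30-e^{-15}>4\log\kappa+1.\qquad\square$$

Both lower bounds use the next lemma. It says that the fractional part $\{jz\}$ behaves like an unobserved variable as $j\to\infty$. Below, $\xi$ is an independent $N(0,1)$ variable and $\phi$ is its density.

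**Lemma 3** *Let $\rho_0$ be a bounded probability density on $[0,1]^2$, and let $h_0$ and $Q$ be real Borel functions on $[0,1]$. Let $b\ge0$ be a bounded Borel function with $\int_0^1b(u,v)\,dv=1$ for all $u$. Define laws of $(u,z,y)$ as follows.*

- *Under $P_j$, the design density is $\rho_0(u,z)b(u,\{jz\})/Z_j$, where $Z_j$ is the normalizing constant, and $y=h_0(z)+Q(\{jz\})+\xi$.*
- *Under $P_\infty$, the design density is $\rho_0$ and $y=h_0(z)+Q(v)+\xi$, where $v$ has conditional density $b(u,\cdot)$ given $(u,z)$.*

*Then $Z_j\to1$, and $P_j^n(F)\to P_\infty^n(F)$ for every $n$ and every Borel set $F$.*

*Proof* Put $H(u,w,v)=b(u,v)\phi(w-Q(v))$. For a bounded Borel function $T$,

$$Z_j\int T\,dP_j=\iint\Big[\int_0^1T(u,z,w+h_0(z))\,\rho_0(u,z)\,H(u,w,\{jz\})\,dz\Big]du\,dw .$$

Fejér's lemma states that $\int_0^1\psi_1(z)\psi_2(\{jz\})\,dz\to\int_0^1\psi_1\int_0^1\psi_2$ for integrable $\psi_1$ and bounded measurable $\psi_2$. Apply it to the inner integral. That integral is bounded in modulus by $\|T\|_\infty\|\rho_0\|_\infty\int_0^1H(u,w,v)\,dv$, which is integrable in $(u,w)$. Dominated convergence gives the limit $\int T\,dP_\infty$. Taking $T=1$ shows that $Z_j\to1$, and the case $n=1$ follows.

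For the inductive step, let $F_a$ be the section of $F$ at the first observation $a$, and put $g_j(a)=P_j^{n-1}(F_a)$. Then $g_j\to g_\infty$ pointwise and boundedly. By Egorov's theorem, the convergence is uniform outside a set of arbitrarily small $P_\infty$-probability. By the case $n=1$, that set also has small $P_j$-probability for large $j$. Hence $\int(g_j-g_\infty)\,dP_j\to0$, and $\int g_j\,dP_j\to\int g_\infty\,dP_\infty$. $\square$

**Proof of Theorem 4** Put $g(u)=4s_nu(1-u)$. To bound $\gamma_1$, let $B=[0,1]$ and let $A$ be the interval starting at $1/2$. Let $A'$ be the last interval of $\mathcal A_r$ if $\beta\ge0$, and the first if $\beta<0$. Then $-\beta(u-u')\ge0$ for $u\in A$ and $u'\in A'$. Since $r\ge5$, also $g(u)-g(u')\ge s_n/2$. So $\gamma_1\ge s_n/2$.

*Step 1: imitating a shift by reweighting.* Put

$$c=\frac{\kappa-1}{\kappa+1},\qquad m=\Big\lceil\frac{3\log n}{\log\log n}\Big\rceil,\qquad a=8m .$$

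For large $n$ we have $as_n\le c/4$. Let $q(t)=Z^{-1}e^{-a|t|}\mathbf 1\{|t|\le1\}$ be a probability density. For $0\le s\le s_n$, define

$$e_s(t)=Z^{-1}e^{-a|t-s|}\mathbf 1\{|t|\le1\},\qquad\mu_s(t)=q(t-s)-e_s(t).$$

The function $\mu_s$ vanishes outside $[-1,-1+s]\cup[1,1+s]$, and $\|\mu_s\|_1\le2sZ^{-1}e^{-a(1-s)}$.

Let $L_i$ be the Legendre polynomials, and put

$$q_s(t)=e_s(t)+\mathbf 1\{|t|\le\tfrac12\}\sum_{i=0}^m(2i+1)L_i(2t)\int L_i(2t')\mu_s(t')\,dt' .$$

The functions $\sqrt{2i+1}\,L_i(2t)$ are orthonormal on $[-1/2,1/2]$. So the added term has the same moments of orders $0,\dots,m$ as $\mu_s$. It follows that $q_s$ and $q(\cdot-s)$ have the same moments of these orders.

We have $|L_i|\le1$ on $[-1,1]$ and $|L_i|\le8^i$ on $[-4,4]$. Also $q\ge Z^{-1}e^{-a/2}$ on $[-1/2,1/2]$. Therefore, on $[-1,1]$,

$$|q_s/q-1|\le e^{as}-1+2se^{as}(m+1)^28^me^{-4m}\le4as\le c .$$

Here we used $(m+1)^28^m\le32^m\le e^{4m}$, $a\ge8$ and $as\le1$. In particular, $q_s$ is a probability density.

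*Step 2: the two models.* Let $Q$ be the quantile function of $q$, and put $b(u,v)=(q_{g(u)}/q)(Q(v))$. Then $\int_0^1b(u,v)\,dv=1$.

Let $P_j$ have design density $b(u,\{jz\})$ and regression function $Q(\{jz\})$. The marginal law of $u$ is uniform, and both the joint density and the density of $z$ lie in $[1-c,1+c]$. So (7) holds with constant $(1+c)/(1-c)=\kappa$, and $P_j\in\mathcal P_0$. Let $P_j'\in\mathcal P_1$ have uniform design and regression function $g(u)+Q(\{jz\})$.

By Lemma 3, the laws of $n$ observations converge on every Borel set to $P_\infty^n$ and $(P'_\infty)^n$. For $P_j'$, the lemma is applied with $b=1$ after subtracting $g(u)$ from $y$. Both limits have uniform design. Their conditional densities of $y$ are $q_{g(u)}*\phi$ and $q(\cdot-g(u))*\phi$.

*Step 3: total variation.* The Hermite polynomials satisfy

$$\phi(y-t)=\phi(y)\sum_{i\ge0}\frac{t^i\,\mathrm{He}_i(y)}{i!},\qquad\int|\mathrm{He}_i|\,\phi\le\sqrt{i!}.$$

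The two mixing densities are supported in $[-2,2]$ and have equal moments through order $m$. Consequently,

$$\mathrm{TV}\big(P_\infty^n,(P'_\infty)^n\big)\le n\sum_{i>m}\frac{2^i}{\sqrt{i!}}=n^{-1/2+o(1)},$$

because $\log m!=(3+o(1))\log n$ and $2^m=n^{o(1)}$.

For any selector, the sum of its error probabilities under $P_j$ and $P_j'$ therefore converges, as $j\to\infty$, to at least $1-n^{-1/2+o(1)}$. This bound does not depend on the selector. $\square$

**Proof of Theorem 5** Let $P_{h,\rho}$ be the law with design density $\rho$ and $y=h(z)+\xi$, so that $1\in\mathcal L^*$. Let $(h,\rho)$ range over the following spaces.

- For (a), $h\in L^\infty[0,1]$, and $\rho$ is a density in $[1/2,2]$, with the $L^\infty$ metric.
- For (b), $h\in L^\infty[0,1]$, and $\rho$ is a density bounded by $2$, with the $L^1$ metric on $\rho$.
- For (c), $h$ lies in the open unit ball of the Banach space with norm $\inf\{t>0:\int_0^1e^{|h|/t}\le2\}$, and $\rho$ is as in (a).

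Each is an open subset of a complete metric space, and each $P_{h,\rho}$ belongs to the corresponding class. The map $(h,\rho)\mapsto P_{h,\rho}$ is continuous in total variation, because the $L^1$ distance between two such laws is at most $\|\rho-\rho'\|_1+2\|h-h'\|_1$.

Suppose that a consistent sequence of selectors exists. Then the closed sets

$$F_m=\{(h,\rho):P^n_{h,\rho}(1\in\check{\mathcal N})\le1/2\text{ for all }n\ge m\}$$

cover the space. By Baire's theorem, some $F_m$ has an interior point $(h_0,\rho_0)$. After mixing $\rho_0$ with a small amount of the uniform density, we may assume that $\operatorname{ess\,sup}\rho_0<2$, and in cases (a) and (c) that $\operatorname{ess\,inf}\rho_0>1/2$.

For a small $\eta>0$, apply Lemma 3 with the following choices.

(a) Let $Q$ take the values $-\eta,0,\eta$ on intervals of lengths $1/4,1/2,1/4$. With $s=\eta u^2$, let $b(u,\cdot)$ be constant on these intervals and give them probabilities

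$$\tfrac12(\tfrac12+s^2-s),\qquad\tfrac12-s^2,\qquad\tfrac12(\tfrac12+s^2+s).$$

Then $\|b-1\|_\infty=O(\eta)$. Given $\mathbf x$, the variable $Q(v)$ has mean $\eta^2u^2$ and constant variance $\eta^2/2$.

(b) Let $Q(v)=\eta v$, and let $b(u,\cdot)$ be the uniform density on $[\eta u^2,\eta u^2+1-\eta]$. Then $b\le1/(1-\eta)$ and $\int|b(u,v)-1|\,dv=2\eta$. The variable $Q(v)-\eta^2u^2$ is independent of $\mathbf x$.

(c) Let $W$ be the quantile function of the density $e^{-|t|}/2$, defined arbitrarily at $0$ and $1$. Put $Q=\eta W$ and $b(u,v)=\exp\{|W(v)|-|W(v)-\eta u^2|\}$. Then $e^{-\eta}\le b\le e^\eta$. Given $\mathbf x$, the variable $W(v)$ has the Laplace law shifted by $\eta u^2$. So $Q(v)-\eta^2u^2$ is again independent of $\mathbf x$.

In each case the norm of $z\mapsto Q(\{jz\})$ is $O(\eta)$ uniformly in $j$, and $Z_j\to1$. For $\eta$ small enough and all large $j$, the parameters of $P_j$ therefore lie in $F_m$. Lemma 3 gives

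$$P_\infty^n(1\in\check{\mathcal N})\le1/2\qquad\text{for all }n\ge m .$$

However, $P_\infty$ belongs to the class in question, and its regression function is $h_0(z)+\eta^2u^2$ plus a constant. This function is not in $\mathcal V_1$. Indeed, for each $z$, an equation $\eta^2u^2=\beta u+c(z)$ has at most two solutions $u$, while the design has a density. Thus $1\in\mathcal N^*$ under $P_\infty$, which contradicts consistency. $\square$
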